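\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Qf}{\widetilde{Q}_{f}}

\begin{document}

\title{Data processing for optimized quantum $f$-divergences from one purification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde's optimized quantum $f$-divergence contains the quantum relative entropy and the sandwiched R\'enyi relative quasi-entropies as special cases. It obeys the data processing inequality when $f$ is operator anti-monotone on $(0,\infty)$. The existing proofs build a Petz recovery map and then appeal to operator convexity and the operator Jensen inequality. Here I give a simpler proof for finite-dimensional systems that needs none of these. The divergences before and after a partial trace are evaluated in the same purification. The two operators to which $f$ is applied then act on one space, and they are ordered by an inequality of Lin, Kim, and Hsieh, which I verify by expanding a sum of squares. The definition of anti-monotonicity finishes the argument. The same method treats all quantum channels and all positive semi-definite operators, with no case distinctions.
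\end{abstract}

\section{Introduction}

Processing two quantum states in the same way cannot make them easier to tell apart. For the quantum relative entropy \cite{U62}, this principle is the data processing inequality \cite{L75}, on which much of quantum information theory rests. Petz extended it to his quantum $f$-divergences \cite{P86}, and thereby to the Petz--R\'enyi relative entropies. The sandwiched R\'enyi relative entropies \cite{MDSFT13,WWY14} lie outside that family and were first handled by other methods \cite{FL13,B13}.

Wilde brought them into a common framework by introducing the optimized quantum $f$-divergence \cite{W18a,W18b}. His main theorem \cite[Theorem~3]{W18a} says that, for operator anti-monotone $f$ and positive definite operators, this quantity does not increase under a partial trace. The proof constructs the Petz recovery channel and an isometric extension of it, and computes the compression of a relative modular operator by that isometry. It then calls on two theorems of matrix analysis: that $f$ is operator convex, and that operator convex functions obey the operator Jensen inequality \cite{HP03}. General channels and singular operators require, in addition, a proof of isometric invariance and a division into three cases \cite{W18b}.

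The shortest later proof that I know is due to Li \cite{Li21}. It treats channels directly by means of a Schwarz-type inequality, and it again uses the recovery map and the operator Jensen inequality. Gao and Wilde extended the theorem to von Neumann algebras \cite{GW20}. Related modular-operator proofs for the sandwiched quantities appear in \cite{La18,WW20}.

In this paper, I prove Wilde's theorem without any compression. A purification of $X_{AB}$ is also a purification of $X_A$, once $B$ is counted as part of the reference system. Both divergences can therefore be expressed through expectations in a single vector. Moving $B$ from the system to the reference can only increase the operator inside $f$, and so, by the definition of anti-monotonicity, it can only decrease the expectation. The test operator for the larger system is just a marginal of the one for the smaller system. No recovery map is computed, no convexity is used, and $X$ is never inverted.

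The operator inequality behind this step is due to Lin, Kim, and Hsieh \cite{LKH23}, who took its logarithm to obtain weak monotonicity of entropy. Carlen and Loss gave another proof \cite{CL24}, and van Luijk, Stottmeister, and Wilming identified it with the monotonicity of Connes' spatial derivative \cite{LSW25}. Applying an operator monotone function to ordered modular operators is also a familiar route to monotonicity of relative entropy in quantum field theory \cite{Wi18}, and the freedom to change the purification was used for the sandwiched quantities in \cite{BST18}. The contribution here is the observation that the inequality of \cite{LKH23} gives Wilde's theorem at once, for every operator anti-monotone $f$. I include a short proof of that inequality, so that the argument relies only on linear algebra.

Section~\ref{sec:def} recalls the definition and three elementary facts. Section~\ref{sec:DP} proves monotonicity under partial trace and then under all channels. Section~\ref{sec:ex} lists the standard examples, Section~\ref{sec:petz} applies the argument to Petz's $f$-divergence, and Section~\ref{sec:end} concludes.

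\section{Optimized quantum $f$-divergence}
\label{sec:def}

All Hilbert spaces are finite-dimensional, and dropping a system label from an operator means tracing that system out. Throughout, $f:(0,\infty)\to\mathbb{R}$ is \emph{operator anti-monotone}: in every dimension, $0<K\leq L$ implies $f(L)\leq f(K)$.

Each system $S$ has a fixed orthonormal basis and a copy $\hat S$. Transposes refer to these bases, and composite systems carry the product basis. For $X\geq0$ on $S$, let
\begin{equation}
|\varphi^{X}\rangle_{S\hat S}=\sum_i X^{1/2}|i\rangle_S\otimes|i\rangle_{\hat S}.
\end{equation}
This vector has marginal $X$ on $S$ and marginal $X^T$ on $\hat S$.

\begin{definition}[Wilde \cite{W18a,W18b}]
\label{def:Q}
For $X\geq0$ and $Y,\tau>0$ on $S$, set
\begin{align}
\Qf(X\Vert Y;\tau)&=\langle\varphi^X|f(\tau_S^{-1}\otimes Y_{\hat S}^T)|\varphi^X\rangle,\\
\Qf(X\Vert Y)&=\sup_{\tau>0,\ \Tr\{\tau\}\leq1}\Qf(X\Vert Y;\tau).
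\end{align}
\end{definition}

I use the following standard facts, each given with its proof.

\smallskip
\emph{(a) Purifications.} If $|\varphi\rangle_{PC}$ and $|\psi\rangle_{P'C}$ have the same marginal on $C$, and $\dim P\leq\dim P'$, then $|\psi\rangle=(W\otimes I_C)|\varphi\rangle$ for an isometry $W:P\to P'$. Indeed, write $|\varphi\rangle=\sum_i|a_i\rangle|i\rangle$ and $|\psi\rangle=\sum_i|b_i\rangle|i\rangle$. The two families have the same Gram matrix, so $a_i\mapsto b_i$ extends to an isometry.

\smallskip
\emph{(b) Intertwining.} If $K,L>0$, $V$ is an isometry, and $KV=VL$, then $V^\dag f(K)V=f(L)$. This holds because $V$ sends eigenvectors of $L$ to eigenvectors of $K$ with the same eigenvalue.

\smallskip
\emph{(c) Continuity.} The function $f$ is continuous, and hence $\Qf(X\Vert Y;\tau)$ is continuous in $Y,\tau>0$. To check this, take $0<5t<x$, apply $f$ to
\[
\begin{pmatrix}x-2t&3t\\3t&x-2t\end{pmatrix}\leq\begin{pmatrix}x-t&0\\0&x+7t\end{pmatrix},
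\]
and compare upper left entries: $2f(x-t)\leq f(x+t)+f(x-5t)$. Letting $t\searrow0$ gives $f(x^-)\leq f(x^+)$, so the non-increasing function $f$ has no jump at $x$.

\section{Quantum data processing}
\label{sec:DP}

\subsection{Partial trace}

The first step does not involve $f$. Its proof is a coordinate version of the contraction argument in \cite{LKH23}.

\begin{lemma}[Lin--Kim--Hsieh]
\label{lem:order}
For all $\sigma_{RB}>0$ and $Y_{BA}>0$, the following holds on $\mathcal H_R\otimes\mathcal H_B\otimes\mathcal H_A$:
\begin{equation}
\sigma_R^{-1}\otimes Y_{BA}\leq\sigma_{RB}^{-1}\otimes Y_A.
\label{eq:order}
\end{equation}
\end{lemma}

\begin{proof}
Put $M=Y_{BA}^{1/2}$ and $N=\sigma_{RB}^{1/2}$, with identity factors suppressed. Their blocks $M_{ij}=\langle i|_BM|j\rangle_B$ and $N_{jk}=\langle j|_BN|k\rangle_B$ act on $A$ and on $R$, respectively, and so commute. They satisfy $\sum_{i,j}M_{ij}^\dag M_{ij}=Y_A$ and $\sum_{j,k}N_{jk}N_{jk}^\dag=\sigma_R$. Thus, for vectors $u,v$ with components $u_i=\langle i|_Bu$ and $v_k=\langle k|_Bv$,
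\begin{align*}
0&\leq\sum_{i,j,k}\big\Vert N_{jk}^\dag u_i-M_{ij}v_k\big\Vert^2\\
&=\langle u|\sigma_R|u\rangle-2\operatorname{Re}\langle u|MN|v\rangle+\langle v|Y_A|v\rangle.
\end{align*}
Given any vector $w$, choose $u=\sigma_R^{-1}Mw$ and $v=N^{-1}w$. Then $\langle u|\sigma_R|u\rangle$ and $\langle u|MN|v\rangle$ both equal $\langle w|\sigma_R^{-1}\otimes Y_{BA}|w\rangle$, while $\langle v|Y_A|v\rangle=\langle w|\sigma_{RB}^{-1}\otimes Y_A|w\rangle$.
\end{proof}

Here is the main theorem of \cite{W18a}, with $X_{AB}$ now allowed to be singular.

\begin{theorem}[Monotonicity under partial trace]
\label{thm:main}
Let $f$ be operator anti-monotone on $(0,\infty)$. For $X_{AB}\geq0$ and $Y_{AB}>0$,
\begin{equation}
\Qf(X_{AB}\Vert Y_{AB})\geq\Qf(X_A\Vert Y_A).
\end{equation}
\end{theorem}

\begin{proof}
Write $R=AB$ and $|\psi\rangle_{R\hat B\hat A}=|\varphi^{X_{AB}}\rangle$. Both $|\psi\rangle$ and $|\varphi^{X_A}\rangle$ have marginal $X_A^T$ on $\hat A$. By (a), there is an isometry $W:A\to R\hat B$ with $|\psi\rangle=(W\otimes I_{\hat A})|\varphi^{X_A}\rangle$. For $\omega_A>0$ and $\delta>0$, define
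\begin{equation}
\sigma_{R\hat B}=W\omega_AW^\dag+\delta(I-WW^\dag)>0.
\label{eq:sigma}
\end{equation}
Then $\sigma_{R\hat B}^{-1}W=W\omega_A^{-1}$, and so
\begin{align}
\Qf(X_A\Vert Y_A;\omega_A)
&=\langle\psi|f(\sigma_{R\hat B}^{-1}\otimes Y_{\hat A}^T)|\psi\rangle\nonumber\\
&\leq\langle\psi|f(\sigma_{R}^{-1}\otimes Y_{\hat B\hat A}^T)|\psi\rangle\nonumber\\
&=\Qf(X_{AB}\Vert Y_{AB};\sigma_R).
\label{eq:chain}
\end{align}
The first line is (b), and the second is Lemma~\ref{lem:order} followed by anti-monotonicity.

If $\Tr\{\omega_A\}<1$, then $\Tr\{\sigma_R\}\leq1$ for small $\delta$, so $\Qf(X_A\Vert Y_A;\omega_A)\leq\Qf(X_{AB}\Vert Y_{AB})$. By (c), this bound persists when $\Tr\{\omega_A\}=1$. Now take the supremum over $\omega_A$.
\end{proof}

For comparison, when $X_A>0$ the map $W$ coincides with the isometric extension of the Petz channel in \cite{W18a}, and $\sigma_R$ tends to the test operator chosen there as $\delta\searrow0$. The proof above needs only the existence of $W$. Since the two sides of \eqref{eq:order} act on the same space, no isometry has to be moved through $f$ by an inequality, which was the purpose of operator convexity and the Jensen inequality.

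\subsection{Arbitrary channels and singular operators}

Theorem~\ref{thm:main} is now proved, and this subsection goes on to the general statement of \cite{W18b}. For $Y\geq0$, the definition there is
\begin{equation}
\Qf(X\Vert Y)=\sup_{\varepsilon>0}\Qf(X\Vert Y+\varepsilon\Pi),
\label{eq:singular}
\end{equation}
where $\Pi$ projects onto $\ker Y$ and the value $+\infty$ is allowed. Equivalently, with $Z>Y$ meaning that $Z-Y$ is positive definite,
\begin{equation}
\Qf(X\Vert Y)=\sup_{Z>Y,\ \tau>0,\ \Tr\{\tau\}<1}\Qf(X\Vert Z;\tau).
\label{eq:open}
\end{equation}
Indeed, each $Z>Y$ dominates some $Y+\varepsilon\Pi$, so anti-monotonicity gives ``$\geq$''. For ``$\leq$'', approximate the pair $(Y+\varepsilon\Pi,\tau)$ by $(Y+\varepsilon\Pi+tI,(1-t)\tau)$ with $t\searrow0$ and use (c).

\begin{theorem}[Data processing]
\label{thm:channel}
Let $f$ be operator anti-monotone on $(0,\infty)$, and let $\mathcal N_{S\to C}$ be completely positive and trace preserving. For all $X,Y\geq0$ on $S$,
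\begin{equation}
\Qf(X\Vert Y)\geq\Qf(\mathcal N(X)\Vert\mathcal N(Y)).
\end{equation}
\end{theorem}

\begin{proof}
Take Kraus operators $K_e$ for $\mathcal N$, adding zeros so that there are at least $\dim C$ of them. The isometry $U=\sum_e|e\rangle_E\otimes\overline{K_e}$ from $\hat S$ to $E\hat C$ satisfies $\Tr_E\{UL^TU^\dag\}=\mathcal N(L)^T$ for all $L$. Hence (a) provides an isometry $W:C\to SE$ such that
\[
|\psi\rangle_{SE\hat C}:=(I_S\otimes U)|\varphi^X\rangle=(W\otimes I_{\hat C})|\varphi^{\mathcal N(X)}\rangle.
\]
Fix $Z>\mathcal N(Y)$ and $\omega_C>0$ with $\Tr\{\omega\}<1$. Pick $G>Y$ close enough to $Y$ that $\mathcal N(G)<Z$, and set
\begin{align*}
\sigma_{SE}&=W\omega W^\dag+\delta(I-WW^\dag),\\
\Lambda_{E\hat C}&=UG^TU^\dag+\delta(I-UU^\dag).
\end{align*}
For small $\delta>0$ we have $\Tr\{\sigma\}<1$ and $\Lambda_{\hat C}\leq Z^T$. Lemma~\ref{lem:order} then gives $\sigma_S^{-1}\otimes\Lambda_{E\hat C}\leq\sigma_{SE}^{-1}\otimes Z^T_{\hat C}$. Using (b) once for $W\otimes I$ and once for $I\otimes U$, we obtain
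\begin{align*}
\Qf(\mathcal N(X)\Vert Z;\omega)
&=\langle\psi|f(\sigma_{SE}^{-1}\otimes Z_{\hat C}^T)|\psi\rangle\\
&\leq\langle\psi|f(\sigma_S^{-1}\otimes\Lambda_{E\hat C})|\psi\rangle\\
&=\Qf(X\Vert G;\sigma_S).
\end{align*}
By \eqref{eq:open}, the last quantity is at most $\Qf(X\Vert Y)$, and the supremum of the first over $Z$ and $\omega$ is $\Qf(\mathcal N(X)\Vert\mathcal N(Y))$.
\end{proof}

\section{Examples of optimized quantum $f$-divergences}
\label{sec:ex}

The following evaluations, for $X,Y>0$, are quoted from \cite{W18a} and play no part in the proofs. The functions involved are operator anti-monotone by the L\"owner--Heinz theorem \cite{Bh97}.

When $\Tr\{X\}=1$, the choice $f(x)=-\log x$ gives the quantum relative entropy $\Tr\{X(\log X-\log Y)\}$.

For $\alpha\in[1/2,1)\cup(1,\infty)$, let $s$ be the sign of $\alpha-1$ and take $f(x)=s\,x^{(1-\alpha)/\alpha}$. Then
\begin{equation}
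\Qf(X\Vert Y)=s\left[\Tr\left\{\big(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\right\}\right]^{1/\alpha}.
\end{equation}
The sandwiched R\'enyi relative entropy $\frac{\alpha}{\alpha-1}\log(s\,\Qf)$ is an increasing function of $\Qf$. Theorem~\ref{thm:main} thus yields its monotonicity under partial trace for all these $\alpha$. The function $f(x)=1/x$ covers $\alpha=\infty$.

\section{On Petz's quantum $f$-divergence}
\label{sec:petz}

For $X,Y>0$, Petz's divergence \cite{P86} is $Q_f(X\Vert Y)=\Qf(X\Vert Y;X)$. The chain \eqref{eq:chain} holds for every $\omega_A>0$, whatever its trace, so it also recovers the anti-monotone case of Petz's theorem.

\begin{proposition}
If $f$ is operator anti-monotone on $(0,\infty)$ and $X_{AB},Y_{AB}>0$, then $Q_f(X_{AB}\Vert Y_{AB})\geq Q_f(X_A\Vert Y_A)$.
\end{proposition}

\begin{proof}
Put $\omega_A=X_A$ in \eqref{eq:sigma}. The operator $WX_AW^\dag$ is the marginal of $|\psi\rangle$ on $R\hat B$, so $\sigma_R\to X_{AB}$ as $\delta\searrow0$. Pass to this limit in \eqref{eq:chain} using (c).
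\end{proof}

With $f(x)=s\,x^{1-\alpha}$ and $s$ as before, this gives monotonicity under partial trace of the Petz--R\'enyi relative entropy for $\alpha\in[0,1)\cup(1,2]$. Both R\'enyi families therefore follow from \eqref{eq:chain}.

\section{Conclusion}
\label{sec:end}

For operator anti-monotone $f$, data processing for the optimized quantum $f$-divergence follows from viewing one purification in two ways and expanding one sum of squares. This proves the main theorem of \cite{W18a} in full, along with its extension in \cite{W18b} to all channels and positive semi-definite operators. The argument is finite-dimensional and uses a dilation of the channel, so it does not address the further extensions to von Neumann algebras \cite{GW20} or to maps that are not completely positive \cite{Li21}.

\end{document}
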